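# Balanced Marginals: Near-Optimal Soft Dice Confidence under Arbitrary Pixel Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In selective segmentation, a model abstains on the images where it expects a low Dice coefficient. The Soft Dice Confidence (SDC) is a near-optimal score for this purpose when it is computed from the marginal posteriors and the pixel labels are conditionally independent. Under dependence, every score based on the marginals can lose a factor linear in the number of pixels. This paper asks whether a different probability map makes the SDC valid for all posteriors, and gives two main results. (i) Every posterior has *balanced marginals*, the equilibrium of the cross-entropy divided by the soft Dice denominator. Computed from this map, the SDC estimates the conditional risk of every mask up to a term quadratic in that risk. Accepting images with SDC above $1-\tau$ gives a selective risk within a factor $\min\{2,\,8(1+\tau)/(8-\tau)\}$ of the optimum. Neither the quadratic order nor the factor 2 can be improved by another input to the SDC. (ii) If the map must instead be the mean of a fixed target weighted by mask volume, the best factor is $(1+\sqrt2)/2$ with one map and $1+e^{-\pi\sqrt J+O(\log J)}$ with $J$ maps, however confident the accepted predictions are. None of the guarantees depends on the image size.

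## 1 Introduction

A segmentation model can be made more reliable by referring its doubtful cases to a specialist. When quality is measured by the Dice coefficient, the best policy ranks images by their expected Dice coefficient. Borges, Pacheco and Silva [1] proposed a linear-time approximation of this quantity, the Soft Dice Confidence (SDC), and proved that it is accurate when the pixel labels are independent given the image. They name this assumption as a limitation, and they point to better estimates of the marginal posteriors as the most promising route to improvement.

Ambiguity in an image, however, often concerns a whole region, which an annotator either includes or leaves out. In that situation even exact marginals can be misleading. Existing remedies either impose a model of the dependence [8] or estimate a number of parameters quadratic in the number $n$ of pixels [3, 4].

In this paper, we ask whether the marginals are the right input to the SDC at all. We show that the unchanged formula is near-optimal under arbitrary dependence if it is applied to another probability map of the same size. This map comes from a reweighted cross-entropy with no hyperparameters. It also yields a sharp interval for the expected Dice coefficient of any mask.

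The weights in this construction depend on the model's own output. To find out whether that is necessary, we then determine what fixed regression targets can achieve. For large images, a factor $1+\epsilon$ requires $\Theta(n\log^2(1/\epsilon))$ fixed outputs, even when only highly confident predictions are accepted. In that regime, the $n$ balanced marginals give a factor tending to 1.

## 2 Preliminaries

Let $\mathcal Y=\{0,1\}^n$, and write $|u|=\sum_i u_i$ for the volume of $u\in[0,1]^n$. The Dice coefficient and the associated loss are
$$D(y,\hat y)=\frac{2\langle y,\hat y\rangle}{|y|+|\hat y|},\qquad \ell(y,\hat y)=1-D(y,\hat y),$$
with $D(0,0)=0$ as in [1]. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Selective prediction

Let $(X,Y)$ be an image and its mask, and let $h:\mathcal X\to\mathcal Y$ be a segmentation model. A *selection function* $\sigma:\mathcal X\to[0,1]$ gives the probability of accepting a prediction. Its *coverage* is $\mathbb E\,\sigma(X)>0$ and its *selective risk* is
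$$R(h,\sigma)=\frac{\mathbb E[\sigma(X)\,\ell(Y,h(X))]}{\mathbb E\,\sigma(X)}.$$
We say that $\sigma$ *thresholds* a score $g$ at $t$ if $\sigma=1$ where $g>t$ and $\sigma=0$ where $g<t$. Varying the threshold traces the risk-coverage curve, whose area is called the AURC.

### 2.2 Ideal and soft Dice confidence

Fix an image and let $P$ be the posterior distribution of $Y$. The *ideal Dice confidence* and the *conditional risk* of a mask $\hat y$ are
$$\mathrm{IDC}_P(\hat y)=\mathbb E_P\,D(Y,\hat y),\qquad r_P(\hat y)=1-\mathrm{IDC}_P(\hat y).$$
Thresholding the IDC minimizes the selective risk at every coverage [1, 2]. For $u\in[0,1]^n$, the SDC is
$$\mathrm{SDC}(u,\hat y)=\frac{2\langle u,\hat y\rangle}{|u|+|\hat y|},\qquad \mathrm{SDC}(0,0)=0.$$
In [1] it is evaluated at the marginals $p=\mathbb E_PY$ or at an estimate of them. Throughout, we write
$$V=|Y|,\qquad k=|\hat y|,\qquad I=\langle Y,\hat y\rangle.$$

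## 3 Problem statement

We look for a summary $f(P)$ of the posterior, to be output by a network, such that a score computed from $f(P)$ and $\hat y=h(x)$ has nearly optimal selective risk. The guarantee must hold for every distribution of $(X,Y)$.

We require that $f$ not depend on $h$. One network then serves any decision threshold, post-processing operation or external segmentation model. This excludes regressing $D(Y,h(X))$ directly, which has to be redone for each $h$. We compare risks by their ratio, since the accepted images are those whose risk is already small.

The following example shows that the marginals are not such a summary.

**Example 1.** Let $n\ge2$ and let $\hat y$ consist of the first pixel, which is always foreground. Under $P$, exactly one other pixel is foreground, chosen uniformly. Under $Q$, all other pixels are foreground with probability $1/(n-1)$, and otherwise none is. The marginals coincide, but $r_P(\hat y)=1/3$ and $r_Q(\hat y)=1/(n+1)$.

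### 3.1 Comparison with previous work

The guarantees for the SDC [1] and for the related RankSEG decoders [6, 7] assume conditional independence. Wang and Dai [8] relax this to a prescribed, spatially decaying covariance. Their error rate also requires the object to fill a constant fraction of the image. Recent work on calibration [9] aims to recover $p$, and so does not address Example 1.

For arbitrary dependence, Waegeman et al. [4] showed that the marginals are insufficient for maximizing the expected Dice coefficient. Dembczyński et al. [3] gave an exact method based on the vectors $\mathbb E[Y/(k+V)]$, one for each $k$. Zhang [5] proved that exact affine reconstruction of all conditional risks needs $n^2-n+1$ numbers, and that calibrated convex surrogates need $\Omega(n^2)$ outputs. Up to scale, our map is a single member of the family in [3], taken at a self-consistent real value of $k$. We show that this one member controls masks of all volumes. We know of no earlier constant-factor guarantee for the selective Dice risk that uses $n$ outputs and allows arbitrary dependence.

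Several of our tools are borrowed. Loss weights that depend on region size are used in practice [10, 11], and the link between ratio estimators and size-biased sampling goes back to Lahiri [12]. The Fourier features in Appendix B are those of Vedaldi and Zisserman [13] for the $\chi^2$ kernel, with different frequencies and coefficients. The exponent $\pi\sqrt J$ is known from optimal quadrature of bounded analytic functions [14], and the tapered node density we use is discussed in [15].

## 4 Probability maps for confidence estimation

### 4.1 Fixed targets

A *fixed target* is a function $\Phi:\mathcal Y\to\mathbb R^d$. Regression on it estimates $f(P)=\mathbb E_P\Phi(Y)$. Ordinary training uses $\Phi(y)=y$.

We call $\Phi$ a *volume-weighted target with $J$ maps* if
$$\Phi(y)=\big(w_1(|y|)\,y,\ \dots,\ w_J(|y|)\,y\big)\in\mathbb R^{Jn}$$
for real functions $w_1,\dots,w_J$. The exact method of [3] has $J=n$.

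### 4.2 Proposed method: balanced marginals

The SDC of the marginals can be written as
$$\mathrm{SDC}(p,\hat y)=\frac{\mathbb E[(k+V)\,D(Y,\hat y)]}{\mathbb E[k+V]}.$$
It thus overweights large masks. Weighting each mask by $1/(k+V)$ would remove the bias, but $k$ depends on the prediction. We therefore replace $k$ by the volume of the map itself.

Suppose that $P(V=0)<1/2$. As $t$ runs over $(0,\infty)$, the function $\mathbb E[2t/(t+V)]$ increases strictly from $2P(V=0)$ to $2$. Hence it equals 1 at a unique point $\kappa>0$. We define the *balanced marginals* by
$$q=\mathbb E\left[\frac{2\kappa}{\kappa+V}\,Y\right],\qquad\text{where}\quad \mathbb E\left[\frac{2\kappa}{\kappa+V}\right]=1.\tag{1}$$
If $P(V=0)\ge1/2$, we set $q=0$. When the volume is deterministic, $q=p$.

**Proposition 1.** *If $P(V=0)<1/2$, then $q\in[0,1]^n$ and $|q|=\kappa$. Moreover, $q$ is the only nonzero $u\in[0,1]^n$ satisfying*
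$$\mathbb E\left[\frac{u-Y}{|u|+|Y|}\right]=0.\tag{2}$$

*Proof.* By (1), $q$ is an average of masks, and $|q|=2\kappa\,\mathbb E[1-\kappa/(\kappa+V)]=\kappa$. Summing the coordinates of (2) gives $\mathbb E[2|u|/(|u|+V)]=1$, so $|u|=\kappa$. Given $|u|=\kappa$, equation (2) is equivalent to $u=q$. ∎

**Remark 1.** Equation (2) says that the expected gradient of $\mathrm{CE}(u,Y)/(|u|+|Y|)$ with respect to the logits vanishes. Here CE is the summed binary cross-entropy, and the divisor is not differentiated. Alternatively, $q$ is found in two convex steps: $\log\kappa$ minimizes $t\mapsto\mathbb E[2\log(e^t+V)-t]$, and then $q$ minimizes $\mathbb E[\mathrm{CE}(u,Y)/(\kappa+V)]$.

## 5 Theoretical results

### 5.1 Conditional risk

Write $r=r_P(\hat y)$ and $\tilde r=1-\mathrm{SDC}(q,\hat y)$. Our first main result locates $r$ using the soft precision $\mu$ and the soft recall $\nu$ of $\hat y$ with respect to $q$.

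**Theorem 2.** *Let $P$ be any distribution on $\mathcal Y$, let $\hat y\in\mathcal Y$, and put $s=\langle q,\hat y\rangle$. If $s=0$, then $\tilde r=1$ and $r\ge1/2$. Otherwise, with $\mu=s/k$ and $\nu=s/\kappa$,*
$$\frac{1-\mu\nu}{1+\max\{\mu,\nu\}}\ \le\ r\ \le\ \frac{1-\mu\nu}{1+\min\{\mu,\nu\}}.\tag{3}$$
*The same interval contains $\tilde r$. In particular, $\mathrm{SDC}(q,\hat y)=\mathrm{IDC}_P(\hat y)$ whenever $|\hat y|=|q|$. For all rational $\mu,\nu\in(0,1]$, neither bound can be improved uniformly in $n$.*

*Proof.* See Appendix A. ∎

For instance, $\mu=0.95$ and $\nu=0.90$ imply $0.0743\le r\le0.0764$, whatever the dependence between pixels.

To express the bounds in terms of the SDC alone, define the nondecreasing function
$$\Gamma(t)=\min\left\{2,\ \frac{8(1+t)}{8-t}\right\},\qquad t\in[0,1].$$

**Corollary 3.** *For every $P$ and $\hat y$,*
$$\frac{\tilde r}{1+\tilde r}\ \le\ r\ \le\ \Gamma(\tilde r)\,\frac{\tilde r}{1+\tilde r}.\tag{4}$$
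*In particular, $|\mathrm{SDC}(q,\hat y)-\mathrm{IDC}_P(\hat y)|\le r\tilde r\le2r^2$.*

*Proof.* The cases $s=0$ and $\mu=\nu=1$ are immediate. Otherwise, let $a\le b$ be the numbers $1/\mu-1$ and $1/\nu-1$ in increasing order. Then $1/\tilde r-1=2/(a+b)$, and (3) reads
$$\frac{2+a}{a+b+ab}\le\frac1r-1\le\frac{2+b}{a+b+ab}.\tag{5}$$
Subtracting $2/(a+b)$ and using $8a(b-a)\le(a+b)^2$, we get
$$-\frac18\le-\frac{a(b-a)}{(a+b)(a+b+ab)}\le\frac1r-\frac1{\tilde r}\le\frac b{a+b}\le1.$$
This gives $\tilde r/(1+\tilde r)\le r\le8\tilde r/(8-\tilde r)$ and the final claim. The left side of (5) is also at least $1/(a+b)$, which gives $r\le2\tilde r/(1+\tilde r)$. ∎

### 5.2 Selective risk

Let $q(x)$ denote the balanced marginals of the posterior at $x$.

**Theorem 4.** *Let $(X,Y)$ and $h$ be arbitrary, and let $\sigma$ threshold $\mathrm{SDC}(q(x),h(x))$ at $1-\tau$, where $\tau\in[0,1]$. Then every selection function $\sigma'$ with the same coverage satisfies*
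$$R(h,\sigma)\le\Gamma(\tau)\,R(h,\sigma').$$
*If $h(x)$ maximizes $\mathrm{SDC}(q(x),\cdot)$, then also $R(h,\sigma)\le\Gamma(\tau)\,R(h',\sigma')$ for every segmentation model $h'$.*

*Proof.* For the first claim, put $h'=h$. Let $r$ and $\tilde r$ refer to $h$, and let $r'$ be the conditional risk of $h'$. In both cases (4) gives $r'\ge\tilde r/(1+\tilde r)$, since the SDC of $h'(x)$ is at most that of $h(x)$.

Where $\sigma>0$, we have $\tilde r\le\tau$, so $r\le\Gamma(\tau)r'$ and $r\le\Gamma(\tau)\tau/(1+\tau)$. Where $\sigma<1$, we have $r'\ge\tau/(1+\tau)$. Equal coverage means $\mathbb E(\sigma-\sigma')_+=\mathbb E(\sigma'-\sigma)_+$. Therefore
$$
\begin{aligned}
\mathbb E[r\sigma]&=\mathbb E[r\min\{\sigma,\sigma'\}]+\mathbb E[r(\sigma-\sigma')_+]\\
&\le\Gamma(\tau)\big(\mathbb E[r'\min\{\sigma,\sigma'\}]+\mathbb E[r'(\sigma'-\sigma)_+]\big)=\Gamma(\tau)\,\mathbb E[r'\sigma'].\qquad∎
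\end{aligned}
$$

Thus the AURC is at most twice the optimum, and an acceptance threshold of $0.9$ costs a factor below $1.114$. The maximizing mask is found by sorting $q$, so the same map also gives a near-optimal segmentation.

We next show that no other input to the SDC improves the factor 2 or the quadratic error.

**Proposition 5.**

*(i) For each $\delta>0$ there is a posterior $P$ such that every $u\in[0,1]^n$ has $\mathrm{SDC}(u,\hat y)\le\delta$ for some $\hat y$ with $r_P(\hat y)=1/2$. Moreover, consider any rule $P\mapsto u(P)$ that returns $y$ for the point mass at $y$. Thresholding its SDC cannot guarantee a factor below 2 for all $n$.*

*(ii) For each $n\ge2$ there is a posterior $P$ such that every $u\in[0,1]^n$ has $|\mathrm{SDC}(u,\hat y)-\mathrm{IDC}_P(\hat y)|\ge1/(27n^2)$ for some $\hat y$ with $r_P(\hat y)\le2/n$.*

*Proof.* (i) Let $m\ge4$ be even, and let $P$ be uniform on two disjoint masks of volumes $1$ and $m^2$. Each has risk $1/2$. If $|u|\le m$, the larger mask has SDC at most $2/m$. If $|u|>m$, the smaller one does.

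Now add a second, equally likely image whose mask is deterministic with volume $m/2$, and predict one of its pixels. Its SDC and IDC both equal $4/(m+2)>2/m$. At coverage $1/2$ this image is accepted, so the selective risk tends to $1$ as $m\to\infty$, while the optimum is $1/2$.

(ii) Let $t=1/n$. Let $Y$ be empty with probability $t$ and full otherwise, and put $\alpha=|u|/n$. The full mask has SDC $2\alpha/(1+\alpha)$ and IDC $1-t$. These agree at $\alpha_1=(1-t)/(1+t)$.

The masks missing one pixel have average SDC $2\alpha(1-t)/(\alpha+1-t)$ and common IDC $2(1-t)^2/(2-t)$. These agree at $\alpha_2=(1-t)^2$.

All these masks have risk at most $2t$, and both SDC expressions have derivative at least $2/9$ in $\alpha\in[0,1]$. Since $\alpha_1-\alpha_2\ge t^2/3$, one of the errors is at least $t^2/27$. ∎

### 5.3 Fixed targets

For a fixed target $\Phi$, let $\rho(\Phi)\in[1,\infty]$ be the least $\rho$ such that
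$$\mathbb E_P\Phi=\mathbb E_Q\Phi\quad\Longrightarrow\quad r_P(\hat y)\le\rho\,r_Q(\hat y)\ \text{ for all }\hat y.$$

**Proposition 6.** *Among selection functions depending only on $\mathbb E[\Phi(Y)\mid x]$ and $h(x)$, the best factor that can be guaranteed for all distributions, models and coverages is $\rho(\Phi)$. This remains true if $h$ is Bayes-optimal and all conditional risks are at most any given $\eta>0$.*

*Proof.* Let $\underline r(x)$ be the least risk of $h(x)$ among posteriors with the given mean of $\Phi$. Then $\underline r\le r\le\rho(\Phi)\underline r$, so thresholding $-\underline r$ achieves the factor $\rho(\Phi)$.

Conversely, suppose $\mathbb E_P\Phi=\mathbb E_Q\Phi$. Take two images with probabilities $1-\phi$ and $\phi$, posteriors $(1-\eta)\delta_{\hat y}+\eta P$ and $(1-\eta)\delta_{\hat y}+\eta Q$, and common prediction $\hat y$. This prediction is Bayes-optimal once $\eta$ is small enough. (We may assume $\hat y\ne0$, since the empty prediction always has risk 1.)

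The selection function cannot distinguish the two images. At coverage $\phi$ its risk is $\eta((1-\phi)r_P+\phi r_Q)$, whereas $\eta r_Q$ is achievable. Let $\phi\to0$. ∎

Let $\rho_J=\sup_n\inf_\Phi\rho(\Phi)$, where $\Phi$ ranges over volume-weighted targets with $J$ maps. Our second main result determines $\rho_1$ exactly and $\rho_J-1$ up to polynomial factors.

**Theorem 7.**

*(i) $\rho_1=(1+\sqrt2)/2$. This factor is achieved by $\Phi(y)=y/\sqrt{|y|}$, with $\Phi(0)=0$.*

*(ii) For all $J\ge1$,*
$$c\,J^{-2}e^{-\pi\sqrt J}\ \le\ \rho_J-1\ \le\ C\,J^{5/2}e^{-\pi\sqrt J}.$$

*(iii) For all $J\ge1$ and all sufficiently large $n$, every target $\Phi:\mathcal Y\to\mathbb R^{Jn}$, of any form, satisfies*
$$\rho(\Phi)\ge1+c\,J^{-3}e^{-\pi\sqrt{2J}}.$$

*The scores achieving the upper bounds are computable in $O(Jn)$ operations.*

*Proof.* See Appendix B. ∎

A factor $1+\epsilon$ at all image sizes therefore takes $(1+o(1))\pi^{-2}\log^2(1/\epsilon)$ volume-weighted maps. Asymptotically, no other fixed target can save more than half of these outputs. For comparison, Example 1 gives $\rho\ge(n+1)/3$ for the ordinary marginals.

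### 5.4 Practical implications

**Example 2.** A lesion of volume $m$ is certainly present, and with probability $0.1$ it extends to a fixed region of volume $4m$. Let $\hat y$ be the certain part, so that $\mathrm{IDC}=0.94$. The exact marginals give $\mathrm{SDC}(p,\hat y)\approx0.870$, which more than doubles the risk. Solving (1) gives $\kappa=(\sqrt{136}-6)m/5$ and $\mathrm{SDC}(q,\hat y)\approx0.938$. From $q$ alone, Theorem 2 certifies $0.937\le\mathrm{IDC}\le0.942$.

The map $q$ is not a function of $p$, so it requires a change in training. Inference is unchanged. The effect of using an estimate $\hat q$ is controlled by
$$|\mathrm{SDC}(\hat q,\hat y)-\mathrm{SDC}(q,\hat y)|=\frac{|\langle\hat q-q,\ 2\hat y-\mathrm{SDC}(q,\hat y)\mathbf 1\rangle|}{k+|\hat q|}\le\frac{2\|\hat q-q\|_1}{k+|\hat q|},\qquad k\ge1.$$

The two single-map options complement each other. The balanced marginals have the better worst-case factor at acceptance thresholds of $0.83$ and above. The target $y/\sqrt{|y|}$ has the better factor over the whole risk-coverage curve.

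## 6 Conclusions

We have shown that the SDC needs no independence assumption when it is computed from the balanced marginals. This map gives a sharp interval for the expected Dice coefficient and a near-optimal risk-coverage curve. Its guarantee tends to optimality as the acceptance threshold rises, which no fixed target with a bounded number of outputs per pixel can match on large images.

Our results concern the quantities a network is trained to estimate. We have not run experiments, and how well networks learn the balanced marginals remains to be tested. The factor $\sqrt2$ between the exponents in Theorem 7(ii) and (iii) is also left open.

## Appendix A Proof of Theorem 2

Suppose $s=0$, so that $\tilde r=1$. If $q=0$, then $P(V=0)\ge1/2$ and $r\ge1/2$. If $q\ne0$, then $I=0$ almost surely and $r=1$. From now on, let $s>0$.

**Change of measure.** By (1), the formula $P^\circ(y)=\frac{2\kappa}{\kappa+|y|}P(y)$ defines a probability distribution, with $\mathbb E^\circ I=s$ and $\mathbb E^\circ V=\kappa$. Let $d=\mathbb E^\circ D(Y,\hat y)$. Using $\kappa+V=(k+V)+(\kappa-k)$, $(k+V)D=2I$ and $k/\kappa=\nu/\mu$, we obtain
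$$\mathrm{IDC}_P(\hat y)=\mathbb E^\circ\left[\frac{\kappa+V}{2\kappa}D\right]=\nu+\frac{\mu-\nu}{2\mu}\,d=:\Lambda(d).$$

**Bounds on $d$.** Since $V\ge I$, Jensen's inequality gives $d\le\mathbb E^\circ[2I/(k+I)]\le2s/(k+s)$. Since $I\le k$, the Cauchy–Schwarz inequality gives
$$s^2\le\mathbb E^\circ\left[\frac I{k+V}\right]\mathbb E^\circ[I(k+V)]\le\frac d2\,k(s+\kappa).$$
Together,
$$\frac{2\mu\nu}{1+\nu}\le d\le\frac{2\mu}{1+\mu}.\tag{6}$$

The affine function $1-\Lambda$ maps these endpoints to $(1-\mu\nu)/(1+\nu)$ and $(1-\mu\nu)/(1+\mu)$, which proves (3). The number $\mathrm{SDC}(q,\hat y)=2\mu\nu/(\mu+\nu)$ lies in the interval (6) and is a fixed point of $\Lambda$. Hence $\tilde r$ lies in the interval (3). If $k=\kappa$, then $\mu=\nu$ and this interval is a single point.

**Sharpness.** Every distribution $P^\circ$ with mean volume $\kappa>0$ arises as above, from the posterior $P(y)=\frac{\kappa+|y|}{2\kappa}P^\circ(y)$. It thus suffices to approach both ends of (6). Choose $k$ such that $s=\mu k$ and $k/\nu$ are integers, and put $\kappa=s/\nu$.

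For the lower end, let $Y$ be a superset of $\hat y$ of volume $k/\nu$ with $P^\circ$-probability $\mu$, and empty otherwise. For the upper end, let $Y$ always contain exactly $s$ pixels of $\hat y$, and with probability $(\kappa-s)/m$ also $m$ pixels outside $\hat y$. Then let $m\to\infty$. ∎

## Appendix B Proof of Theorem 7

We begin with four lemmas. For $N\ge1$, put $L=\sqrt N$ and $\lambda(\xi)=(L-|\xi|)_+$, a density of total mass $N$. Define nodes $a_1<\dots<a_N$ by $\int_{-\infty}^{a_j}\lambda=j-\tfrac12$. They are symmetric about $0$. Let
$$b_j(\xi)=\tanh\tfrac\pi2(\xi-a_j),\qquad B=\prod_{j=1}^Nb_j.$$

**Lemma 8.** *For all real $\xi$ and all $j$,*
$$B(\xi)^2\le CL^2e^{-\pi(L-|\xi|)},\qquad \prod_{l\ne j}|b_l(a_j)|\ge c\,e^{-\pi(L-|a_j|)/2}.$$

*Proof.* The function
$$G(x)=\log\coth(\pi|x|/2)=2\sum_{m\ge1\text{ odd}}\frac{e^{-m\pi|x|}}m$$
decreases in $|x|$, with $\int G=\pi/2$ and $\int|x|G<\infty$. Since $\lambda$ is 1-Lipschitz,
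$$\left|\int G(x-\xi)\lambda(x)\,dx-\tfrac\pi2\lambda(\xi)\right|\le C.\tag{7}$$
Consecutive nodes enclose unit mass, so monotonicity gives $\sum_{l\ne j}G(a_l-a_j)\le\int G(x-a_j)\lambda(x)\,dx$. With (7), this proves the second bound.

For the first, let $G_0=\min\{G,G(1/L)\}$. An interval of mass $m$ contains at least $m-1$ nodes. Integrating over the level sets of $G_0$, which are intervals, gives
$$\sum_jG(a_j-\xi)\ge\int G_0(x-\xi)\lambda(x)\,dx-G(1/L).$$
Since $\tanh(t)/t$ decreases for $t>0$, we have $G(x)-G_0(x)\le\log_+(1/(L|x|))$, whose integral is $2/L$. As $\lambda\le L$, replacing $G_0$ by $G$ changes the integral above by at most 2. Finally, $e^{G(1/L)}\le2L$, and (7) completes the proof. ∎

**Lemma 9.** *For each $J\ge3$ there is a symmetric probability measure $m'$ with $J$ atoms such that $\psi(t)=\int\cos(t\xi)\,dm'(\xi)$ satisfies, for all real $t$,*
$$e^{-|t|/2}\,|\operatorname{sech}(t/2)-\psi(t)|\le\epsilon_J\tanh(|t|/2),\qquad\epsilon_J=CJ^{5/2}e^{-\pi\sqrt J}.$$

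*Proof.* Take $N=J-2$ and $z(\omega)=\tanh(\pi\omega/2)$, which is conformal on $|\operatorname{Im}\omega|<1$. With $z_j=z(a_j)$, we have $b_j=(z-z_j)/(1-z_jz)$. Put
$$\Omega(z)=\prod_j(1-z_jz)^2,\qquad\Pi(z)=(1-z^2)\Omega(z).$$
The polynomial $\Pi$ is even, positive on $(-1,1)$, and of degree at most $2J-2$.

Let $m$ be the probability measure on $[-L,L]$ with density proportional to $\operatorname{sech}\pi\xi$. The $J$-point Gauss rule for a positive weight on an interval has interior nodes and positive coefficients, is exact up to degree $2J-1$, and is symmetric if the weight is even [16]. Apply it in the variable $z$ to $m/\Pi$, and multiply its coefficients by $\Pi$. This gives a symmetric measure $m'$ with $J$ atoms in $[-L,L]$. The measures $m$ and $m'$ give the same integral to each of
$$1,\qquad\frac1{1-z^2}=\cosh^2\frac{\pi\xi}2,\qquad\frac{T(z)}{\Omega(z)}\quad(\deg T\le2N-1).\tag{8}$$

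Let $f$ be entire, with $|f(\omega)|\le1+|\operatorname{Re}\omega|$ on the strip $|\operatorname{Im}\omega|\le\frac12$. Let $T$ be the Hermite interpolant of $f\Omega$, as a function of $z$, with double nodes $z_j$. For $\xi\in[-L,L]$, Hermite's remainder formula gives
$$f(\xi)-\frac{T(z(\xi))}{\Omega(z(\xi))}=\frac{B(\xi)^2}{2\pi i}\oint\frac{f(\omega)}{B(\omega)^2}\cdot\frac{\frac\pi2\cosh\frac{\pi\xi}2}{\cosh\frac{\pi\omega}2\,\sinh\frac{\pi(\omega-\xi)}2}\,d\omega.$$
The last factor is $z'(\omega)/(z(\omega)-z(\xi))$, and the contour bounds a long rectangle with horizontal sides on $\operatorname{Im}\omega=\pm\frac12$. The contribution of the vertical sides tends to zero as they recede.

At $\omega=x\pm i/2$ we have $|B|=1$, and the last factor has modulus
$$\frac{\pi\cosh(\pi\xi/2)}{\sqrt{\cosh\pi x\,\cosh\pi(x-\xi)}}\le2\pi e^{-\pi(|x|-L)_+}.$$
By Lemma 8, it follows that on $[-L,L]$
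$$|f-T/\Omega|\le CL^2B^2\le CL^4e^{-\pi L}\cosh^2(\pi\xi/2).$$
Since $\int\cosh^2(\pi\xi/2)\,dm\le CL$, property (8) yields $|\int f\,dm-\int f\,dm'|\le CL^5e^{-\pi L}$. Replacing $m$ by the probability density $\operatorname{sech}\pi\xi$ on all of $\mathbb R$ adds an error of at most $CLe^{-\pi L}$.

For $t\ne0$, apply this estimate to
$$f(\omega)=\frac{c\,e^{-|t|/2}(1-\cos t\omega)}{\tanh(|t|/2)}.$$
The growth condition holds because $|1-\cos t\omega|\le e^{|t|/2}\min\{2,|t\omega|\}$ on the strip. The lemma follows from $\int\cos(t\xi)\operatorname{sech}(\pi\xi)\,d\xi=\operatorname{sech}(t/2)$. ∎

**Lemma 10.** *Let $x_j=e^{\pi a_j}$ and*
$$H_{jl}=\frac{2\min\{x_j,1\}\min\{x_l,1\}}{x_j+x_l}.$$
*Every principal submatrix of $H$ is invertible, and the entries of its inverse have modulus at most $Ce^{\pi\sqrt N}$.*

*Proof.* Write $H_{jl}=e^{-\pi(|a_j|+|a_l|)/2}K_{jl}$, where $K_{jl}=2\sqrt{x_jx_l}/(x_j+x_l)\le1$. On the chosen index set, the inversion formula for Cauchy matrices [17] reads
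$$(K^{-1})_{jl}=\frac{K_{jl}}{\beta_j\beta_l},\qquad\beta_j=\prod_{i\ne j}\frac{x_j-x_i}{x_j+x_i}=\prod_{i\ne j}b_i(a_j).$$
Omitting indices only increases $|\beta_j|$, so Lemma 8 gives the claim. ∎

The last lemma is a Borsuk–Ulam argument of the kind used for widths of cubes [18].

**Lemma 11.** *If $d<m$, every odd continuous map $F:[-1,1]^m\to\mathbb R^d$ has a zero with at least $m-d$ coordinates of modulus 1.*

*Proof.* Let $T$ clip each coordinate to $[-1,1]$. Let $W$ be an $(m-d-1)\times m$ Vandermonde matrix with distinct nodes, so that any $m-d-1$ of its columns are independent. By the Borsuk–Ulam theorem, the odd map
$$u\mapsto\big(F(Tu),\,W(u-Tu)\big)\in\mathbb R^{m-1}$$
has a zero on the sphere of radius $2\sqrt m$. There, $u-Tu$ is a nonzero vector in $\ker W$, so it has at least $m-d$ nonzero coordinates. Hence $Tu$ is the required point. ∎

We now prove the theorem. Since the empty prediction always has risk 1, we assume $\hat y\ne0$.

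**Upper bounds in (i) and (ii).** For $y\ne0$, put $t=\log(V/k)$ and $\chi=I/\sqrt{kV}$. Then
$$D=\chi\operatorname{sech}(t/2),\qquad\chi\le e^{-|t|/2},\qquad\ell\ge\frac{|V-k|}{V+k}=\tanh(|t|/2).\tag{9}$$
The function $2u/(1+u^2)$ increases on $[0,1]$ and equals $\operatorname{sech}(t/2)$ at $u=e^{-|t|/2}$. Hence $2\chi^2/(1+\chi^2)\le D\le\chi$, that is,
$$1-\chi\le\ell\le\frac{1+\chi}{1+\chi^2}(1-\chi)\le\frac{1+\sqrt2}2(1-\chi).$$
This also holds for $y=0$, with $\chi=0$. Since $\chi$ is linear in $y/\sqrt{|y|}$, taking expectations proves the upper bound in (i).

For (ii), take $m'$ from Lemma 9. Use the weights $v^{-1/2}\cos(\xi\log v)$ for its atoms $\xi\ge0$ and $v^{-1/2}\sin(\xi\log v)$ for its atoms $\xi>0$. There are $J$ weights in all. By the addition formula, $D'=\chi\psi(t)$, with $D'=0$ at $y=0$, is linear in $\Phi(y)$. Its expectation is computable from $\mathbb E\Phi$ in $O(Jn)$ operations.

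Lemma 9 and (9) give $|D-D'|\le\epsilon_J\ell$. Thus $\rho(\Phi)\le(1+\epsilon_J)/(1-\epsilon_J)$ whenever $\epsilon_J\le\frac12$. The finitely many remaining $J$ are covered by $\rho_J\le\rho_1$.

**Lower bound in (i).** Let $\Phi(y)=w(|y|)y$. We may assume $\rho=\rho(\Phi)\le5/4$.

For each $\hat y$ there is an affine function $F$ such that $\ell(y,\hat y)\le F(\Phi(y))\le\rho\,\ell(y,\hat y)$ for all $y$. Otherwise, Farkas' lemma would give distributions $P,Q$ with equal means of $\Phi$ and $r_P>\rho r_Q$. Averaging over the permutations that preserve $\hat y$, we may take
$$F(\Phi(y))=\alpha+w(V)\big(\gamma(V-I)-\beta I\big),$$
where $\alpha,\beta,\gamma$ depend on $\hat y$.

Let $g(v)=vw(v)$. The cases $y=0$ and $y=\hat y$ give $1\le\alpha\le\rho$ and $\beta g(k)=\alpha$. In particular, $g$ has no zero on $\{1,\dots,n\}$. For $y\subset\hat y$, the value of $F$ is $\alpha(1-g(V)/g(k))$. When $k=9V$, the loss is $4/5$, so $1-g(V)/g(9V)\in[16/25,1]$. Therefore
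$$|g(9v)|\ge2|g(v)|\qquad\text{whenever }9v\le n.\tag{10}$$

Fix nested masks $y\subset y'$ of volumes $v<v'$, with $u=\sqrt{v/v'}>1/3$. Their loss is $\ell_0=(1-u^2)/(1+u^2)<4/5$. Put $\omega=w(v')/w(v)$, and suppose $n\ge v+9^jv'$.

With prediction $y'$ and truth $y$, we get $\ell_0\le\alpha(1-u^2/\omega)\le\rho\ell_0<1$. Hence $\omega>0$. If $\omega\le u$, it also follows that $\ell_0\le\rho(1-u)$.

If $\omega>u$, take the prediction $y$ instead. A truth of volume $9^jv'$ disjoint from $y$ has loss 1, so $|\gamma g(9^jv')|\le1$. By (10), $|\gamma g(v')|\le2^{-j}$. The truth $y'$ now gives
$$\ell_0\le\alpha(1-\omega)+\gamma g(v')(1-u^2)\le\rho(1-u)+2^{-j}.$$

In both cases $\rho\ge(\ell_0-2^{-j})/(1-u)$. Letting $j\to\infty$ gives $\rho_1\ge(1+u)/(1+u^2)$, and letting $u\to\sqrt2-1$ finishes the proof.

**Lower bound in (ii).** Since risks are at most 1, it suffices to find two posteriors with equal means of $\Phi$ whose IDCs differ by the stated amount on some mask.

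Take $N=J+1$, a large integer $m$, volumes $v_j=\lceil mx_j\rceil$, and any $n\ge v_N+2m$. Let $S^+$ and $S^-$ be disjoint sets of $m$ pixels. Let $U_j^\pm$ be the law of a uniform subset of $S^\pm$ of size $\min\{v_j,m\}$, joined to a fixed set of $(v_j-m)_+$ pixels outside $S^+\cup S^-$. Both laws have volume $v_j$, and their marginals differ by $\min\{v_j/m,1\}(\mathbf 1_{S^+}-\mathbf 1_{S^-})$.

Since $N>J$, there is $\theta\in\mathbb R^N$ with $\|\theta\|_1=1$ and
$$\sum_j\theta_j\min\{v_j/m,1\}\,w_i(v_j)=0,\qquad i=1,\dots,J.$$
Let $P=\sum_j|\theta_j|U_j^{\operatorname{sgn}\theta_j}$, and define $Q$ with the signs reversed. Then $\mathbb E_P\Phi=\mathbb E_Q\Phi$. For $\hat y$ in the support of $U_l^+$,
$$\mathrm{IDC}_P(\hat y)-\mathrm{IDC}_Q(\hat y)=(H'\theta)_l,\qquad H'_{lj}=\frac{2\min\{v_l,m\}\min\{v_j,m\}}{m(v_l+v_j)}.$$

As $m\to\infty$, $H'\to H$. By Lemma 10, for $m$ large in terms of $J$ alone,
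$$1=\|\theta\|_1\le CN^2e^{\pi\sqrt N}\|H'\theta\|_\infty,$$
which is the required bound.

**Proof of (iii).** Take $M=J+1$ and $N=2M$. The first $M$ nodes are negative, so $v_j=\lfloor nx_j/2\rfloor\le n/2$ for $j\le M$. For $Z\in[-1,1]^{M\times n}$, let $\bar Z_j$ be its $j$-th row minus the mean of that row. The vector
$$\frac{v_j}n\left(\mathbf 1+\tfrac12\bar Z_j\right)$$
lies in $[0,1]^n$ and has sum $v_j$.

We realize it as a vector of marginals by systematic sampling [19]. With $T_i$ its partial sums and $U$ uniform on $[0,1)$, set $Y_i=\lfloor T_i+U\rfloor-\lfloor T_{i-1}+U\rfloor$. This mask has volume $v_j$, and its law is continuous in $Z$. Let $P_Z$ be the uniform mixture of these $M$ laws.

Apply Lemma 11 to the odd map
$$Z\mapsto\big(\mathbb E_{P_Z}\Phi-\mathbb E_{P_{-Z}}\Phi,\ Z\mathbf 1\big)\in\mathbb R^{Jn+M}.$$
We obtain $Z$ with zero row sums, $\mathbb E_{P_Z}\Phi=\mathbb E_{P_{-Z}}\Phi$, and $\sum_{j,i}|Z_{ji}|\ge n-M$. For a mask $\hat y$ of volume $v_l$,
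$$\mathrm{IDC}_{P_Z}(\hat y)-\mathrm{IDC}_{P_{-Z}}(\hat y)=\frac{\langle\Delta_l,\hat y\rangle}{2Mv_l},\qquad\Delta=H''Z,\qquad H''_{lj}=\frac{4v_lv_j}{n(v_l+v_j)}.$$

As $n\to\infty$, $H''$ tends to a principal submatrix of $H$. By Lemma 10, for large $n$ some row satisfies $\|\Delta_l\|_1\ge c\,nM^{-2}e^{-\pi\sqrt{2M}}$.

This row sums to zero. Its nonnegative entries and its nonpositive entries therefore each carry half of $\|\Delta_l\|_1$, and one of these two groups has at least $n/2\ge v_l$ members. Let $\hat y$ select the $v_l$ entries of largest modulus in that group. Then $|\langle\Delta_l,\hat y\rangle|/v_l\ge\|\Delta_l\|_1/(2n)$, so the two IDCs differ by at least $cM^{-3}e^{-\pi\sqrt{2M}}$. ∎
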